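# Stability of Hölder and other nonlinear error bounds for semi-infinite convex constraint systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ngai, Kruger and Théra characterized the stability of linear error bounds for compactly indexed systems of finite convex functions on $\mathbb R^n$, under a restriction on the active indices. In the same setting, and without that restriction, we characterize the stability of local and global error bounds with an arbitrary convex gauge. The perturbed systems are convex and consistent, and in the local case they keep the reference point feasible. The perturbations are small and convex up to a remainder controlled by the gauge; for the linear gauge, all small Lipschitz perturbations qualify. In the global case, stability with a Hölder exponent above $1/2$ implies stability with exponent $1$, and we find the best constant in the nonlinear term when the solution is unique. For smooth systems without a Slater point, we compute the best stable exponent from derivatives at one point. If such a system is polynomial of degree at most $d$, then either the exponent $1/d$ is stable or no gauge is.

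**Mathematics Subject Classification:** 49J52, 90C25, 90C31, 90C34

**Key words:** Hölder error bounds, perturbations, semi-infinite systems, subdifferential

## 1 Introduction

This paper determines which error bounds of a convex constraint system survive small changes of its data. The system is
$$f_t(x)\le 0\quad\text{for all } t\in T, \tag{1}$$
with unknown $x\in\mathbb R^n$. Throughout, $T$ is a nonempty compact Hausdorff space, each $f_t:\mathbb R^n\to\mathbb R$ is convex, and $F(t,x):=f_t(x)$ is continuous. We call $F$ a *system* and write
$$f:=\max_{t\in T}f_t,\qquad T_f(x):=\{t: f_t(x)=f(x)\},\qquad S_F:=\{x:f(x)\le0\}.$$
The symbols $g_t,g,T_g,S_G$ refer in the same way to a second system $G$ indexed by $T$.

A *gauge* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. An error bound with gauge $\varphi$ is an estimate
$$d(x,S_F)\le c\,\varphi^{-1}([f(x)]_+), \tag{2}$$
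where $[a]_+:=\max\{a,0\}$. The choice $\varphi(r)=r$ gives the linear bound of Hoffman [8], and $\varphi(r)=r^p$ gives the Hölder bound with exponent $1/p$. Stability means that the same constants serve all small consistent perturbations of $F$.

For the linear gauge, stability was studied for finite systems by Luo & Tseng [13], Deng [7], Azé & Corvellec [1], and Camacho, Cánovas, López & Parra [5]. Our starting point is the work of Ngai, Kruger & Théra [14]. They proved that the linear bound for (1) is stable at a point $\bar x$ with $f(\bar x)=0$ exactly when $0\notin\operatorname{Bdry}\partial f(\bar x)$, provided that the perturbations satisfy $T_f(\bar x)\subseteq T_g(\bar x)$ when $0\in\operatorname{Int}\partial f(\bar x)$. They also proved a global counterpart. Banach space versions, radius formulas and primal criteria followed in [10, 12, 17, 18]. All these results concern linear bounds, and Kruger, López & Théra [10, Section 4] proposed the study of nonlinear, especially Hölder, stability.

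Hölder bounds for a fixed convex system are treated in [3, 11, 19]. For $m$ convex polynomials of degree at most $d$, Yi, Li & Pong [19] obtain the exponent $d^{-\min\{m,n\}}$. The closest nonlinear stability results that we know are those of Zheng & Ng [21] and Zheng & Zhu [22]. They concern the uniform growth of the linear perturbations of one function around their minimizers, and do not cover constraints that are perturbed independently.

We give necessary and sufficient conditions for stability with every gauge, with no restriction on active indices. They show what remains stable when the criterion of [14] fails, and what happens when the inclusion $T_f(\bar x)\subseteq T_g(\bar x)$ is dropped. We admit small perturbations that are convex up to a remainder controlled by the gauge. For the linear gauge these include the consistent perturbations of [14, Theorems 4 and 8]. For other gauges the class is smaller in general, and Remark 6 shows that a restriction is unavoidable.

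Section 2 contains the local characterization. Section 3 contains the global one and the gap between the exponents $1/2$ and $1$. Section 4 reduces the conditions to a test at one point when the data are smooth.

## 2 Stability of local error bounds

We fix any norm on $\mathbb R^n$, use the same symbol for its dual, and write $B(x,r)$ for closed balls. For $K\subseteq T$, let $\Lambda(K)$ be the set of finitely supported probability weights $\lambda=(\lambda_t)$ on $K$, and put $f_\lambda:=\sum_t\lambda_tf_t$. We use the standard formulas [9, 16]
$$\partial f(x)=\bigcup_{\lambda\in\Lambda(T_f(x))}\partial f_\lambda(x),\qquad \partial f_\lambda(x)=\sum_t\lambda_t\partial f_t(x). \tag{3}$$
A gauge is a continuous, increasing, superadditive bijection of $[0,\infty)$, and
$$\varphi(\theta r)\le\theta\varphi(r)\qquad(0\le\theta\le1). \tag{4}$$
In this section $f(\bar x)=0$. Since $F$ is bounded on $T\times B(\bar x,3)$, the functions $f_t$ have a common Lipschitz constant $L\ge1$ on $B(\bar x,2)$.

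For a single inequality, the criterion will be the existence of $c,\varepsilon>0$ such that
$$\langle s,y-\bar x\rangle-f(y)\ge\varphi(\|y-\bar x\|/c)\quad\text{whenever } y\in B(\bar x,\varepsilon),\ s\in\partial f(y),\ \|s\|\le\varepsilon. \tag{5}$$
We first check that this extends the criterion of [14].

**Proposition 1** *For $\varphi(r)=r$, condition (5) holds with some $c,\varepsilon>0$ if and only if $0\notin\operatorname{Bdry}\partial f(\bar x)$.*

**Proof.** If $0\notin\partial f(\bar x)$, subgradients near $\bar x$ are bounded away from $0$. If $0\in\operatorname{Int}\partial f(\bar x)$, then $f\ge\sigma\|\cdot-\bar x\|$ for some $\sigma>0$, so subgradients at points $y\ne\bar x$ have norm at least $\sigma$. In both cases (5) holds for small $\varepsilon$.

Let $0\in\operatorname{Bdry}\partial f(\bar x)$, so that $f\ge0$. Take an arbitrarily small $u\notin\partial f(\bar x)$, and let $y$ minimize $f-\langle u,\cdot-\bar x\rangle+\|\cdot-\bar x\|^2$. Then $0<\|y-\bar x\|\le\|u\|$, and some $s\in\partial f(y)$ satisfies $\|s\|\le3\|u\|$. The left side of (5) is at most $3\|u\|\|y-\bar x\|$, so (5) fails. □

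In a system, a perturbation can deactivate constraints, so the criterion must involve subsystems. For $\varepsilon>0$ and $x\ne y$, define
$$A_\varepsilon(x,y):=\{t\in T: f_t(\bar x)\ge-\varepsilon,\ f_t(x)-f_t(y)\le\varepsilon\|x-y\|\},$$
$$\beta_\varepsilon(x,y):=\inf\{f_\lambda(x)-f_\lambda(y)-\langle s,x-y\rangle:\ \lambda\in\Lambda(A_\varepsilon(x,y)),\ s\in\partial f_\lambda(y),\ \|s\|\le\varepsilon\}, \tag{6}$$
with $\inf\emptyset=+\infty$. Thus $\beta_\varepsilon$ is an infimum of Bregman distances of nearly stationary combinations of nearly active constraints. It is nonnegative and nonincreasing in $\varepsilon$, and
$$\beta_\varepsilon(x,y)<+\infty\quad\Longrightarrow\quad\beta_\varepsilon(x,y)\le2\varepsilon\|x-y\|. \tag{7}$$
By (3) and Carathéodory's theorem in $\mathbb R^{n+1}$, weights supported on at most $n+2$ indices suffice in (6). The local criterion is:

$(\mathcal L_\varphi)$ *There exist $c,\varepsilon>0$ such that $\beta_\varepsilon(\bar x,y)\ge\varphi(\|y-\bar x\|/c)$ for all $y\in B(\bar x,\varepsilon)\setminus\{\bar x\}$.*

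We call $G$ an *affine $\varepsilon$-perturbation* of $F$ if
$$g_t(x)=f_t(x)+\langle a(t),x-\bar x\rangle+b(t),$$
where $a,b$ are continuous and $\|a(t)\|\le\varepsilon$, $|b(t)|\le\varepsilon$ on $T$. More generally, a system $G$ is a *$(\varphi,\varepsilon)$-perturbation on a set $V$* if for each $t$ there is a convex $v_t:\mathbb R^n\to\mathbb R$ with
$$|v_t(\bar x)|\le\varepsilon,\qquad\operatorname{Lip}(v_t)\le\varepsilon,\qquad|g_t(x)-f_t(x)-v_t(x)|\le\varphi(\varepsilon\|x-\bar x\|)\quad(x\in V). \tag{8}$$
Here $\operatorname{Lip}$ denotes the Lipschitz constant on $\mathbb R^n$. Taking $\varphi(r)=r$ and constant $v_t$ gives the size conditions of [14, Theorem 4].

The next lemma turns a small value of $\beta_\eta$ into a badly conditioned perturbation.

**Lemma 2** *For every $\varepsilon\in(0,1]$ there is $\eta\in(0,\varepsilon]$ with the following property. Let $x,y\in B(\bar x,\eta)$, $r:=\|x-y\|>0$, and*
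$$(1+\varepsilon)\beta_\eta(x,y)<\gamma\le5\eta r. \tag{9}$$
*Let $\|h^*\|=1$ and $\langle h^*,x-y\rangle=r$. Then:*

*(i) there are an affine $\varepsilon$-perturbation $G$ and $\kappa\in(0,5\eta]$ such that $g(y)=0$, $g(x)=\gamma$ and $g\ge\kappa\langle h^*,\cdot-y\rangle$; in particular, $d(x,S_G)=r$;*

*(ii) there is an affine $\varepsilon$-perturbation $G$ such that $g(x)=0$, $g(y)=\gamma$ and $d(y,S_G)\ge r/2$.*

By (7), numbers $\gamma$ satisfying (9) exist whenever $\beta_\eta(x,y)$ is finite.

**Proof.** The constants in $O(\cdot)$ below depend only on $L$. Choose $\lambda\in\Lambda(A_\eta(x,y))$ and $s_t\in\partial f_t(y)$ such that
$$\Big\|\sum\lambda_ts_t\Big\|\le\eta,\qquad(1+\varepsilon)\sum\lambda_tD_t<\gamma,$$
where $D_t:=f_t(x)-f_t(y)-\langle s_t,x-y\rangle\ge0$.

Put $q_t:=(f_t(x)-f_t(y))/r$. On the support of $\lambda$ we have $q_t\le\eta$, while $\sum\lambda_tq_t\ge-\eta$. Hence $\sum\lambda_t(\eta-q_t)\le2\eta$, and the indices with $q_t<-\sqrt\eta$ have total weight at most $2\sqrt\eta$. Delete them and renormalize, obtaining weights $\mu$ with support $J$. For small $\eta$, the normalizing factor is at most $1+\varepsilon$. Consequently,
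$$|q_t|\le\sqrt\eta\ \ (t\in J),\qquad s:=\sum\mu_ts_t=O(\sqrt\eta),\qquad 0\le D:=\sum\mu_tD_t<\gamma.$$

Let $(\alpha_x,\alpha_y)$ be $(\gamma,0)$ for (i) and $(0,\gamma)$ for (ii). For $t\in J$, set
$$a_t:=-s+\frac{\langle s,x-y\rangle+\alpha_x-\alpha_y-rq_t}{r}\,h^*,\qquad u_t(z):=\alpha_y-f_t(y)+\langle a_t,z-y\rangle.$$
Then $f_t+u_t$ takes the values $\alpha_x$ at $x$ and $\alpha_y$ at $y$, and
$$\sum\mu_t(s_t+a_t)=\frac{\alpha_x-\alpha_y-D}{r}\,h^*. \tag{10}$$
Since $|f_t(y)|\le(1+L)\eta$ on $J$, both $a_t$ and $u_t(\bar x)$ are $O(\sqrt\eta)$.

By Urysohn's lemma, there are continuous $\chi_j:T\to[0,1]$, $j\in J$, with disjoint supports and $\chi_j(j)=1$. Define
$$\tilde g_t:=f_t+\sum_{j\in J}\chi_j(t)u_j,\qquad\omega(t):=\max\{0,\ \tilde g_t(x)-\alpha_x,\ \tilde g_t(y)-\alpha_y\},\qquad g_t:=\tilde g_t-\omega(t).$$
The function $\omega$ is continuous and vanishes on $J$. It is $O(\sqrt\eta)$, because $f_t(x),f_t(y)\le L\eta$ for all $t$. So $G$ is an affine $\varepsilon$-perturbation when $\eta$ is small. Moreover, $g(x)=\alpha_x$, $g(y)=\alpha_y$, and (10) gives
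$$g(z)\ge g_\mu(z)\ge\alpha_y+\frac{\alpha_x-\alpha_y-D}{r}\langle h^*,z-y\rangle\qquad(z\in\mathbb R^n).$$

In case (i), take $\kappa=(\gamma-D)/r$. Every $z\in S_G$ satisfies $\langle h^*,z-y\rangle\le0$, and hence $\|x-z\|\ge r$. In case (ii), every $z\in S_G$ satisfies $\|z-y\|\ge\gamma r/(\gamma+D)\ge r/2$. □

**Theorem 3** *Let $f(\bar x)=0$ and let $\varphi$ be a gauge. The following statements are equivalent.*

*(i) Condition $(\mathcal L_\varphi)$ holds.*

*(ii) There exist $c,\varepsilon>0$ such that, for every $\delta\in(0,\varepsilon]$ and every $(\varphi,\varepsilon)$-perturbation $G$ on $B(\bar x,2\delta)$ with $\bar x\in S_G$,*
$$d(x,S_G)\le c\,\varphi^{-1}([g(x)]_+)\qquad(x\in B(\bar x,\delta)). \tag{11}$$

*(iii) Statement (ii) holds with (11) replaced by*
$$d(x,S_G)\le\frac{\|x-\bar x\|}{\varphi(\|x-\bar x\|/c)}\,[g(x)]_+\qquad(0<\|x-\bar x\|\le\delta). \tag{12}$$

*(iv) There exist $c,\varepsilon>0$ such that (11) holds, with $\delta=\varepsilon$, for every affine $\varepsilon$-perturbation $G$ with $\bar x\in S_G$.*

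**Proof.** We may assume $\bar x=0$.

(i) ⇒ (iii). Let $c_0,\varepsilon_0$ be the constants in $(\mathcal L_\varphi)$. Take $\varepsilon\le1/2$, to be restricted below in terms of $c_0,\varepsilon_0,L,\varphi(1)$ only. Let $G,\delta$ be as in (ii), and put $c_1:=\max\{2c_0,1/\varphi^{-1}(\varepsilon)\}$.

*Claim. If $\rho:=\|y\|\le5\delta/4$, $g(y)>0$ and $w\in\partial g(y)$, then $\|w\|\rho\ge\varphi(\rho/c_1)$.*

Note that $0<\rho\le1$. By (4), $\varphi(\rho/c_1)\le\varepsilon\rho$, so we may assume $\|w\|\le\varepsilon$. Choose $\mu\in\Lambda(T_g(y))$, with support $J$, such that $w\in\partial g_\mu(y)$. Set
$$k_t:=f_t+v_t,\qquad k:=\max_{t\in J}k_t,\qquad m:=\varphi(2\varepsilon\rho)\le2\varphi(1)\varepsilon\rho.$$
On $B(y,\rho/4)\subseteq B(0,2\delta)$ we have $|k_t-g_t|\le m$. Therefore
$$k(y)\le g(y)+m,\qquad k(z)\ge g(y)+\langle w,z-y\rangle-m\quad(z\in B(y,\rho/4)). \tag{13}$$

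We pass to a nearby subgradient by an Ekeland-type argument, as in [14]. Let $z$ minimize $k-\langle w,\cdot-y\rangle+(16m/\rho)\|\cdot-y\|$ on $B(y,\rho/4)$. By (13), $\|z-y\|\le\rho/8$. Thus $z$ is interior to the ball, and some $w'\in\partial k(z)$ satisfies
$$\|w'\|\le\|w\|+16m/\rho.$$
By (3), $w'=s+a$ with $s\in\partial f_\lambda(z)$ and $a\in\partial v_\lambda(z)$, where $\lambda\in\Lambda(J)$ and $k_t(z)=k(z)$ on the support of $\lambda$. For these indices, $k_t(0)=g_t(0)\le0$ and (13) yield
$$k_t(0)-k_t(z)\le\|w\|\rho/8+m. \tag{14}$$
Also $f_t(0)\ge f_t(y)-L\rho\ge-2\varepsilon-m-L\rho$, since $g_t(y)>0$. As $7\rho/8\le\|z\|\le9\rho/8$ and $\rho\le5\varepsilon/4$, it follows that
$$\|z\|\le K\varepsilon,\qquad\|s\|\le K\varepsilon,\qquad f_t(0)\ge-K\varepsilon,\qquad f_t(0)-f_t(z)\le K\varepsilon\|z\|,$$
where $K$ depends only on $L$ and $\varphi(1)$.

Require $K\varepsilon\le\varepsilon_0$. Then $(\lambda,s)$ is admissible for $\beta_{\varepsilon_0}(0,z)$. The convexity of $v_\lambda$ and (14) give
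$$\varphi(\|z\|/c_0)\le f_\lambda(0)-f_\lambda(z)+\langle s,z\rangle\le k_\lambda(0)-k_\lambda(z)+\langle w',z\rangle\le\tfrac54\|w\|\rho+19m.$$
By (4), the left side is at least $\frac74\varphi(\rho/(2c_0))$. If also $152c_0\varepsilon\le1$, then $19m\le\frac12\varphi(\rho/(2c_0))$. Hence $\|w\|\rho\ge\varphi(\rho/(2c_0))$, which proves the claim.

Now let $x\in B(0,\delta)$ with $g(x)>0$. Put $\rho:=\|x\|$ and $\Delta:=d(x,S_G)\le\rho$. Every $y\in B(x,\Delta/4)$ satisfies $g(y)>0$ and $\rho/4\le\|y\|\le5\delta/4$. By the claim and (4), all subgradients of $g$ on this ball have norm at least
$$\tau:=4\varphi(\rho/(4c_1))/\rho.$$
Suppose $g(x)<\tau'\Delta/4$ for some $\tau'<\tau$. Then $g+\tau'\|\cdot-x\|$ attains its minimum over the ball at an interior point. This gives a subgradient of $g$ of norm at most $\tau'$, a contradiction. Thus $g(x)\ge\tau\Delta/4$, which is (12) with $c=4c_1$.

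(iii) ⇒ (ii). With the same notation, (4) and (12) give $\varphi(\Delta/c)\le(\Delta/\rho)\varphi(\rho/c)\le g(x)$.

(ii) ⇒ (iv). Take $v_t=g_t-f_t$ in (8).

(iv) ⇒ (i). We may assume $\varepsilon\le1$. Take $\eta$ from Lemma 2, and let $0<\|y\|\le\eta$ with $\beta_\eta(0,y)$ finite. Lemma 2(ii) with $x=0$, together with (11), gives $\varphi(\|y\|/(2c))\le\gamma$ for every $\gamma$ satisfying (9). Hence $\varphi(\|y\|/(2c))\le2\beta_\eta(0,y)$. By (4), condition $(\mathcal L_\varphi)$ holds with constants $4c$ and $\eta$. □

We call $\varphi$ *locally stable* (for $F$ at $\bar x$) when these statements hold. For $\varphi(r)=r^p$, estimate (12) reads $d(x,S_G)\le c^p\|x-\bar x\|^{1-p}[g(x)]_+$. So a stable Hölder bound always improves to a stable linear bound with an explicit weight.

**Corollary 4** *Let $f(\bar x)=0$.*

*(i) If $T$ is a singleton, then $\varphi$ is locally stable if and only if (5) holds for some $c,\varepsilon>0$.*

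*(ii) For general $T$, some gauge is locally stable if and only if there is $\varepsilon>0$ such that $\beta_\varepsilon(\bar x,y)>0$ whenever $0<\|y-\bar x\|\le\varepsilon$.*

**Proof.** (i) If $0\notin\partial f(\bar x)$, both (5) and $(\mathcal L_\varphi)$ hold trivially. Otherwise $f\ge0$, so $A_\varepsilon(\bar x,y)=T$ and the two conditions coincide.

(ii) Necessity is clear. For sufficiency, assume $\varepsilon\le1$ and put
$$b(r):=\min\big\{1,\ \inf\{\beta_\varepsilon(\bar x,y):r\le\|y-\bar x\|\le\varepsilon\}\big\}.$$
The admissible tuples $(y,(t_i,\lambda_i,s_i)_{i\le n+2})$ in this infimum form a compact set, so $b(r)>0$ for $r>0$. Since $b$ is nondecreasing, $\varphi(r):=\int_0^rb$ is a gauge with $\varphi\le b$ on $(0,1]$. It satisfies $(\mathcal L_\varphi)$. □

**Remark 5** If there is a Slater point, that is, $f(x_0)<0$, then $(\mathcal L_\varphi)$ holds for every gauge. Indeed, for $y\in B(\bar x,\varepsilon)$, an admissible $s$ in (6) would satisfy $\langle s,x_0-y\rangle\le f(x_0)+(1+L)\varepsilon$, which is impossible for small $\varepsilon$.

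If there is no Slater point, then $(\mathcal L_\varphi)$ forces $S_F=\{\bar x\}$. To see this, take $\lambda\in\Lambda(T_f(\bar x))$ with $0\in\partial f_\lambda(\bar x)$. Then $f_\lambda\ge0$, so the constraints in the support of $\lambda$ vanish on $S_F$. Hence $\beta_\varepsilon(\bar x,y)=0$ for all $y\in S_F\setminus\{\bar x\}$.

**Remark 6** For $f(x)=|x|^p$ on $\mathbb R$ with real $p>1$, the left side of (5) is $(p-1)|y|^p$. So the best locally stable exponent is $1/p$.

The order of the remainder in (8) cannot be lowered. For $1\le q<p$, the function
$$g(x)=[\,|x|^p-\rho^p]_++\theta|x|$$
is an $(r^q,\varepsilon)$-perturbation on $\mathbb R$ whenever $\rho>0$, $\rho^{p-q}\le\varepsilon^q$ and $0<\theta\le\varepsilon$. Its solution set is $\{0\}$, and $g(\rho)=\theta\rho$. Letting $\theta\downarrow0$ shows that no gauge gives a uniform bound over this larger class.

## 3 Stability of global error bounds

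Now fix any $\bar x\in S_F$. The perturbed systems must be consistent, but $\bar x$ need not solve them. A system $G$ is a *global $(\varphi,\varepsilon)$-perturbation* if each $u_t:=g_t-f_t$ satisfies
$$|u_t(\bar x)|\le\varepsilon,\qquad\operatorname{Lip}(u_t)\le\varepsilon, \tag{15}$$
$$u_t(x)\ge u_t(y)+\langle a,x-y\rangle-\varphi(\varepsilon\|x-y\|)\qquad(x,y\in B(\bar x,1),\ a\in\partial_Cu_t(y)), \tag{16}$$
where $\partial_C$ is Clarke's subdifferential [6]. Condition (16) holds for every convex $u_t$. For $\varphi(r)=r^2$ it holds if $\operatorname{Lip}(\nabla u_t)\le2\varepsilon^2$. For $\varphi(r)=r$ it holds if $\operatorname{Lip}(u_t)\le\varepsilon/2$.

The criterion uses the recession function $f^\infty$ and, when $f(\bar x)=0$, a two-point version of $(\mathcal L_\varphi)$:

$(\mathcal U_\varphi)$ *There exist $c,\varepsilon>0$ such that $\beta_\varepsilon(x,y)\ge\varphi(\|x-y\|/c)$ for all distinct $x,y\in B(\bar x,\varepsilon)$.*

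For one function, this is a uniform growth condition of the kind studied in [21, 22]. Cases (a) and (b) below are the classical well-conditioned cases; see Robinson [15] and Deng [7].

**Theorem 7** *Let $\bar x\in S_F$ and let $\varphi$ be a gauge. The following statements are equivalent.*

*(i) One of these conditions holds:*

- *(a) $f^\infty(h)<0$ for some $h$;*
- *(b) $S_F$ is bounded and $\inf f<0$;*
- *(c) $S_F=\{\bar x\}$ and $(\mathcal U_\varphi)$ holds.*

*(ii) There exist $c,C,\varepsilon>0$ such that every global $(\varphi,\varepsilon)$-perturbation $G$ with $S_G\ne\emptyset$ satisfies*
$$d(x,S_G)\le c\,\varphi^{-1}([g(x)]_+)+C[g(x)]_+\qquad(x\in\mathbb R^n). \tag{17}$$

*(iii) There exist $c,C,\varepsilon>0$ such that every affine $\varepsilon$-perturbation $G$ with $S_G\ne\emptyset$ satisfies (17).*

*In case (c), the infimum of the admissible constants $c$ is the same in $(\mathcal U_\varphi)$, (ii) and (iii), where $C$ and $\varepsilon$ may depend on $c$. For $\varphi(r)=r^p$ it equals $\sigma_p^{-1/p}$, where*
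$$\sigma_p:=\lim_{\varepsilon\downarrow0}\ \inf_{\substack{x,y\in B(\bar x,\varepsilon)\\x\ne y}}\frac{\beta_\varepsilon(x,y)}{\|x-y\|^p}\in[0,+\infty]. \tag{18}$$

**Proof.** Assume $\bar x=0$. By (15), $|g-f|\le\varepsilon(1+\|\cdot\|)$.

(i) ⇒ (ii). *Case (a).* Let $\|h\|=1$ and $f^\infty(h)=-\sigma<0$. For $\varepsilon\le\sigma/2$ we have $g^\infty(h)\le-\sigma/2$. Thus $g(x+\tau h)\le g(x)-\sigma\tau/2$ for $\tau\ge0$, and (17) holds with $C=2/\sigma$.

*Case (b).* Let $f(x_0)<0$. Since $S_F$ is bounded, $f\ge\sigma\|\cdot\|-M$ for some $\sigma,M>0$. For small $\varepsilon$, therefore, $g(x_0)\le f(x_0)/2$ and $S_G\subseteq B(x_0,R)$, with $R$ independent of $G$. If $g(x)>0$, take $z\in[x_0,x]$ with $g(z)=0$. Convexity gives
$$\frac{g(x)}{\|x-z\|}\ge\frac{-g(x_0)}{\|z-x_0\|}\ge\frac{|f(x_0)|}{2R},$$
and (17) follows.

*Case (c).* Let $c_0$ and $\varepsilon_0\le1$ be constants for $(\mathcal U_\varphi)$, and fix any $c>c_0$. Put $\delta:=\varepsilon_0/(2L)$. There is $\sigma>0$ such that $f(x)\ge\sigma\|x\|$ for $\|x\|\ge\delta$. We can therefore choose $\varepsilon$ so small that
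$$4\varepsilon\le\varepsilon_0,\qquad 1/c\le1/c_0-\varepsilon,\qquad\{g\le\varepsilon\}\subseteq B(0,\delta)$$
for all $G$ under consideration.

Suppose first that $0<\Delta:=d(x,S_G)\le\delta$, so that $\|x\|\le\varepsilon_0$. For $0<\tau<\min\{\varepsilon,g(x)\}$, let $y$ be a point of $\{g\le\tau\}$ nearest to $x$, and put $r:=\|x-y\|$. Since $g(y)=\tau>\inf g$, the normal cone to this set at $y$ is generated by $\partial g(y)$ [16, Corollary 23.7.1]. So some $w\in\partial g(y)$ satisfies $\langle w,x-y\rangle=\|w\|r$.

Assume $g(x)\le\varepsilon r$. Then $\|w\|\le\varepsilon$. By (3) and Clarke's sum rule $\partial g_t(y)\subseteq\partial f_t(y)+\partial_Cu_t(y)$, we can write
$$w=s+\sum\lambda_ta_t,\qquad\lambda\in\Lambda(T_g(y)),\quad s\in\partial f_\lambda(y),\quad a_t\in\partial_Cu_t(y).$$
Here $\|s\|\le2\varepsilon$. On the support of $\lambda$,
$$f_t(x)-f_t(y)\le2\varepsilon r,\qquad f_t(0)\ge f_t(y)-L\delta\ge-2\varepsilon-\varepsilon_0/2\ge-\varepsilon_0.$$
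Thus $(\lambda,s)$ is admissible for $\beta_{\varepsilon_0}(x,y)$, and (16) yields
$$\varphi(r/c_0)\le g_\lambda(x)-g_\lambda(y)-\langle w,x-y\rangle+\varphi(\varepsilon r)\le g(x)+\varphi(\varepsilon r).$$
By superadditivity, $g(x)\ge\varphi(r/c)$.

So in any case $g(x)\ge\min\{\varepsilon r,\varphi(r/c)\}$. As $\tau\downarrow0$, the cluster points of $y$ lie in $S_G$, so $r\to\Delta$. Hence
$$g(x)\ge\min\{\varepsilon\Delta,\varphi(\Delta/c)\}. \tag{19}$$

If $\Delta>\delta$, let $z\in S_G$ be nearest to $x$ and put $x':=z+(\delta/\Delta)(x-z)$. Then $d(x',S_G)=\delta$ and $g(x)\ge(\Delta/\delta)g(x')$. Applying (19) to $x'$, we obtain (17) for all $x$, with $C=\max\{1/\varepsilon,\delta/\varphi(\delta/c)\}$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that (a) and (b) fail. We first show that $S_F$ is bounded. If not, it contains a ray $\mathbb R_+h$ with $\|h\|=1$. Choose $h^*$ with $\|h^*\|=\langle h^*,h\rangle=1$.

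The function $f^\infty$ is nonnegative, and it is the support function of the domain of the conjugate $f^*$ [16, Theorem 13.3]. So $0$ lies in the closure of that domain. For each $\eta\in(0,\varepsilon/2]$ there are thus $s$ and $M$ with $\|s\|\le\eta$ and $f\ge\langle s,\cdot\rangle-M$. The system $g_t:=f_t+\langle\eta h^*-s,\cdot\rangle$ satisfies
$$0\in S_G\subseteq\{\langle h^*,\cdot\rangle\le M/\eta\},\qquad g(\tau h)\le2\eta\tau\quad(\tau\ge0).$$
Apply (17) at $\tau h$, use $\varphi^{-1}(\gamma)\le1+\gamma/\varphi(1)$, and let $\tau\to\infty$. We get $1\le2\eta(c/\varphi(1)+C)$, which is false for small $\eta$.

Hence $S_F$ is bounded and, as (b) fails, $f\ge0$. Suppose that $0\ne x_1\in S_F$. Take a unit $h^*$ with $\langle h^*,x_1\rangle=\|x_1\|$, and let $g_t:=f_t+\eta\langle h^*,\cdot\rangle$. Then $0\in S_G$, $d(x_1,S_G)=\|x_1\|$ and $g(x_1)=\eta\|x_1\|$. This contradicts (17) as $\eta\downarrow0$. Thus $S_F=\{0\}$.

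Finally, take $0<\theta\le\min\{1,\varepsilon\}$ with $5C\theta<1$, and let $\eta$ be given by Lemma 2 for $\theta$. Let $x,y\in B(0,\eta)$, with $r:=\|x-y\|>0$ and $\beta_\eta(x,y)$ finite. Lemma 2(i) and (17) give $r\le c\varphi^{-1}(\gamma)+5C\theta r$. Letting $\gamma\downarrow(1+\theta)\beta_\eta(x,y)$ and using (4), we find
$$\beta_\eta(x,y)\ge\varphi\Big(\frac{(1-5C\theta)\,r}{(1+\theta)\,c}\Big).$$
So $(\mathcal U_\varphi)$ holds with constants arbitrarily close to $c$. Together with Case (c) above, this proves that the three infima agree. The value $\sigma_p^{-1/p}$ follows from the definition of $(\mathcal U_\varphi)$. □

We call $\varphi$ *globally stable* when these statements hold. By Remark 6, every exponent in $(0,1)$ is the best locally stable one for some system. Globally, there is a gap.

**Theorem 8** *Let $\bar x\in S_F$. If a gauge with $\limsup_{r\downarrow0}\varphi(r)/r^2=+\infty$ is globally stable, then so is the linear gauge.*

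*In particular, suppose that the small consistent affine perturbations of $F$ satisfy (17) uniformly, with a Hölder exponent above $1/2$. Then, for small $\varepsilon$, all consistent systems satisfying (15) have a common linear global error bound.*

The argument adapts the subdivision idea behind the known fact that moduli of uniform convexity are $O(r^2)$; see [20, Section 3.5].

**Proof.** Conditions (a) and (b) do not involve $\varphi$. So let $S_F=\{\bar x\}=\{0\}$, and suppose that the linear gauge is not globally stable. By Theorem 7, for each $\eta>0$ there are distinct $x,y\in B(0,\eta)$ with $\beta_\eta(x,y)$ finite.

Let $c,C,\varepsilon$ be as in Theorem 7(iii) for $\varphi$. Choose $\sigma>0$ with $f\ge\sigma(\|\cdot\|-1)$, and put $\theta:=\min\{1,\sigma/14,\varepsilon/29\}$. Lemma 2(i), applied with $\theta$, gives $\eta,x,y,h^*,\kappa$ and an affine $\theta$-perturbation $G$. For $\tau\in[\kappa,6\eta]$, define
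$$P_\tau:=g-\tau\langle h^*,\cdot\rangle,\qquad M_\tau:=\operatorname{argmin}P_\tau.$$
We have $|P_\tau-f|\le7\theta(1+\|\cdot\|)$. Hence $P_\tau\ge\frac\sigma2(\|\cdot\|-3)$ everywhere and $P_\tau\ge-28\theta$ on $B(0,3)$. Thus $M_\tau\ne\emptyset$ and $-28\theta\le\min P_\tau\le\theta$. It follows that $P_\tau-\min P_\tau$ is the maximum function of an affine $\varepsilon$-perturbation with solution set $M_\tau$.

By the lemma, $y\in M_\kappa$. Also $P_{6\eta}(x)<P_{6\eta}(y)$, so $R:=d(y,M_{6\eta})>0$. Put $\ell:=6\eta-\kappa$, take an integer $N\ge2C\ell$, and let $\tau_j:=\kappa+j\ell/N$. Starting from $y_0:=y$, choose $y_j\in M_{\tau_j}$ nearest to $y_{j-1}$ for $j=1,\dots,N$. Set $r_j:=\|y_j-y_{j-1}\|$. Since $y_{j-1}$ minimizes $P_{\tau_{j-1}}$,
$$P_{\tau_j}(y_{j-1})-P_{\tau_j}(y_j)\le\ell r_j/N.$$
Now (17) gives $\varphi(r_j/(2c))\le\ell r_j/N$. Some $r_j$ is at least $R/N$, so (4) yields
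$$\varphi\big(R/(2cN)\big)\le\ell R/N^2.$$
This holds for all large $N$. Hence $\varphi(r)=O(r^2)$ as $r\downarrow0$, a contradiction. The last assertion follows because, for the linear gauge, (15) implies (16) with $2\varepsilon$ in place of $\varepsilon$. □

The threshold $1/2$ is sharp: for $f(x)=x^2$ on $\mathbb R$, the gauge $r^2$ is globally stable and the linear gauge is not. For $f(x)=|x|^p$ with $1<p<2$, the gauge $r^p$ is locally but not globally stable.

## 4 Application to smooth and polynomial systems

Let $f(\bar x)=0$ and let $p\ge1$ be an integer. We say that $F$ is *of class $C^p$* if its derivatives in $x$ up to order $p$ exist and are continuous on $T\times V$, for a neighborhood $V$ of $\bar x$. No smoothness in $t$ is required. For $h\ne0$, let
$$Z_p(h):=\{t\in T: f_t(\bar x)=0,\ \nabla^jf_t(\bar x)[h]^j=0\text{ for }j=1,\dots,p\},$$
and consider the condition
$$0\notin\operatorname{co}\{\nabla f_t(\bar x):t\in Z_p(h)\}\quad\text{for every }h\ne0. \tag{$\mathcal Q_p$}$$
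For $p=2$, this is a strong second-order condition imposed on every multiplier, of the kind familiar from parametric optimization [2]. For larger $p$, our proof uses the idea of finite type from the study of convex hypersurfaces [4].

**Theorem 9** *Let $f(\bar x)=0$, let $F$ be of class $C^p$, and let $\varphi(r)=r^p$. Then $(\mathcal Q_p)$, $(\mathcal L_\varphi)$ and $(\mathcal U_\varphi)$ are equivalent. If $p=2$, the constant (18) is*
$$\sigma_2=\tfrac12\inf\{\nabla^2f_\lambda(\bar x)[h]^2:\ \|h\|=1,\ \lambda\in\Lambda(Z_1(h)),\ \nabla f_\lambda(\bar x)=0\}. \tag{20}$$

**Proof.** Clearly $(\mathcal U_\varphi)$ implies $(\mathcal L_\varphi)$.

$(\mathcal L_\varphi)\Rightarrow(\mathcal Q_p)$. Let $\|h\|=1$, $\lambda\in\Lambda(Z_1(h))$ and $\nabla f_\lambda(\bar x)=0$. Put $\psi(\tau):=f_\lambda(\bar x+\tau h)$. By convexity, $f_t(\bar x+\tau h)\ge0$ on the support of $\lambda$. So, for each $\varepsilon>0$ and all small $\tau>0$,
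$$\beta_\varepsilon(\bar x,\bar x+\tau h)\le\tau\psi'(\tau)-\psi(\tau). \tag{21}$$
If $(\mathcal Q_p)$ fails, we can choose $h$ and $\lambda$ with $\lambda\in\Lambda(Z_p(h))$. The right side is then $o(\tau^p)$, and $(\mathcal L_\varphi)$ fails.

$(\mathcal Q_p)\Rightarrow(\mathcal U_\varphi)$. If $(\mathcal U_\varphi)$ fails, there are distinct $x_k,y_k\in B(\bar x,1/k)$ and weights admissible for $\beta_{1/k}(x_k,y_k)$ whose value $D_k$ in (6) is less than $(r_k/k)^p$, where $r_k:=\|x_k-y_k\|$. Write the weights as $\lambda_i^k$, placed at indices $t_i^k\in A_{1/k}(x_k,y_k)$, $i=1,\dots,n+2$. Along a subnet,
$$t_i^k\to t_i,\qquad\lambda_i^k\to\lambda_i,\qquad h_k:=(x_k-y_k)/r_k\to h.$$
Since $\langle\nabla f_{t_i^k}(y_k),h_k\rangle\le1/k$, the limits satisfy
$$f_{t_i}(\bar x)=0,\qquad\langle\nabla f_{t_i}(\bar x),h\rangle\le0,\qquad\sum\lambda_i\nabla f_{t_i}(\bar x)=0.$$
Hence $t_i\in Z_1(h)$ whenever $\lambda_i>0$. By $(\mathcal Q_p)$, some $i$ with $\lambda_i>0$ has $t_i\notin Z_p(h)$. For $p=1$ this is already a contradiction.

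For $p\ge2$, there is $j\in\{2,\dots,p\}$ with $\nabla^jf_{t_i}(\bar x)[h]^j\ne0$. Define
$$E_k(\tau):=f_{t_i^k}(y_k+\tau h_k)-f_{t_i^k}(y_k)-\tau\langle\nabla f_{t_i^k}(y_k),h_k\rangle.$$
On $[0,r_k]$, convexity gives $0\le E_k\le E_k(r_k)$. By continuity, eventually $|E_k^{(j)}|\ge\alpha$ there, for a fixed $\alpha>0$. The $j$th forward difference of $E_k$ at $0$ with step $r_k/j$ has absolute value at most $2^jE_k(r_k)$. By the mean value theorem, its absolute value is at least $\alpha(r_k/j)^j$. Thus
$$D_k\ge\lambda_i^kE_k(r_k)\ge\lambda_i^k\,\alpha\,(r_k/(2j))^j,$$
which contradicts $D_k<(r_k/k)^p$.

Finally let $p=2$. The right side of (21) is $\frac12\psi''(0)\tau^2+o(\tau^2)$, which gives "$\le$" in (20). If $\sigma_2$ is finite, choose admissible data as above, now with $D_k/r_k^2\to\sigma_2$. The same passage to the limit gives a pair $(h,\lambda)$ admissible in (20). Taylor's formula gives $D_k/r_k^2\to\frac12\nabla^2f_\lambda(\bar x)[h]^2$, which proves "$\ge$". □

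**Corollary 10** *Suppose that $f(\bar x)=\min f=0$ and that $F$ is of class $C^p$ for every $p$. Let $p_0$ be the least integer $p\ge1$ satisfying $(\mathcal Q_p)$, with $p_0=\infty$ if there is none.*

*(i) For real $p\ge1$, the gauge $r^p$ is locally stable if and only if it is globally stable, and this happens if and only if $p\ge p_0$.*

*(ii) If $p_0$ is finite, it is $1$ or even.*

*(iii) If all $f_t$ are polynomials of degree at most $d\ge1$, then either $p_0\le d$, or no gauge is locally or globally stable.*

**Proof.** Cases (a) and (b) of Theorem 7 are excluded. By Remark 5, global stability is therefore equivalent to $(\mathcal U_\varphi)$, and it implies local stability.

(i) For $p\ge p_0$, Theorem 9 gives $(\mathcal U_\varphi)$ for $r^{p_0}$, and hence for $r^p$. For $p<p_0$, condition $(\mathcal Q_j)$ fails with $j=\lfloor p\rfloor$. For suitable $h$ and $\lambda$, the right side of (21) is then $O(\tau^{j+1})=o(\tau^p)$. So $r^p$ is not locally stable.

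(ii) Let $p\ge3$ be odd. A convex function of the form $a\tau^p+o(\tau^p)$ near $0$ must have $a=0$. Hence $Z_p(h)=Z_{p-1}(h)$.

(iii) If $(\mathcal Q_d)$ fails, then (21) applies with $\psi\equiv0$. So $(\mathcal L_\varphi)$ fails for every gauge. □

The bound $p_0\le d$ depends neither on the dimension nor on the index set. The next remark shows that it is attained for even $d$.

**Remark 11** In both examples below, $\bar x=0\in\operatorname{Int}\partial f(0)$. Thus [14, Theorem 4] gives a uniform linear bound for the small perturbations that keep $0$ feasible and preserve the active indices. Our results give the answer for independent perturbations.

For even $d\ge2$, consider the four inequalities
$$\pm x_1+x_2^2\le0,\qquad\pm x_2+x_1^d\le0.$$
The set $Z_1(h)$ is empty off the coordinate axes. Moreover, $Z_2((0,1))$ is empty, while $Z_p((1,0))$ consists of the last two constraints for $p<d$ and is empty for $p=d$. Hence $p_0=d$.

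Next let $T$ be the unit circle of the Euclidean plane, and let $f_t(x)=\langle t,x\rangle+w(t)\|x\|^2$ with $w\ge0$ continuous. Here $Z_1(h)$ is an antipodal pair, so (20) gives
$$\sigma_2=\min_{t\in T}\frac{w(t)+w(-t)}2.$$
If $\sigma_2>0$, the best stable exponent is $1/2$, and the infimum of the constants $c$ in (17) is $\sigma_2^{-1/2}$. If $\sigma_2=0$, no gauge is stable.
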